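# How Small Is Sufficiently Small? The Stable Learning Rates of Hedge against Best Response in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a zero-sum game with a unique interior Nash equilibrium (NE), Hedge stays close to the NE strategy against a best-responding opponent if its constant learning rate is sufficiently small. We study how far this condition can be relaxed. Call a rate stable if the Kullback-Leibler divergence from the NE strategy stays bounded. Every rate below $8\gamma/\delta^2$ is stable, where $\delta$ is the payoff range and $\gamma$ is the least exploitability on the boundary of the simplex. We prove that the constant 8 is optimal. For ties broken by smallest index, we then construct rational games with a unique interior NE and determine all their stable rates in $(0,1]$. Along a fixed sequence of intervals, the stable ones can be indexed by any computably enumerable set, and by no other set. Hence the stable rational rates of a single game can be undecidable, and no algorithm approximates the first unstable rate of a given game within any constant factor.

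**Key Words:** Last-iterate convergence, Hedge algorithm, Best response, Learning rate, Undecidability

## 1 Introduction

Repeated play between a learner and a best-responding opponent is a classical way to solve a two-player zero-sum game. If the learner uses the Hedge algorithm with a suitable learning rate, the time-averaged strategies approximate a Nash equilibrium (NE) [6].

The stage strategies are harder to control. When both players use Hedge, they move toward the boundary of the simplex [3]. Against a best responder the picture is better. For rational games with a unique interior NE, Guo, Mu and Yang [8] proved that the play is bounded away from the boundary and eventually periodic. Guo and Mu [7] give a bound $C\eta$ on the Kullback-Leibler (KL) divergence of the last iterate, where $\eta$ is the learning rate, and base their DTHBR paradigm on it. Both results require $\eta$ to be sufficiently small, in a sense that depends on the game.

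One would like to replace this requirement by an exact criterion. For optimistic exponential weights in the same class of games, local stability has an explicit spectral threshold [9]. We show that no computable criterion exists for Hedge against best response. We first find the best threshold in terms of two natural parameters. Our main theorem then shows that, with the tie-breaking rule of [8], stable and unstable rates beyond this threshold can alternate in any computably enumerable pattern.

The closest earlier work on computation by learning dynamics is that of Andrade, Frongillo and Piliouras [2]. They proved that replicator dynamics in general matrix games is Turing complete, and simulated bounded computations in discrete time. Online gradient descent can encode polynomial-space computations [5], and clock constructions have been used to slow down fictitious play [1]. We borrow the general idea of programming a learning rule. In our setting the game must be zero-sum with a unique interior NE, and the initial strategy is fixed. The input is the learning rate itself, and we follow the play for every rate in $(0,1]$.

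**Paper Organization:** Section 2 introduces the model. Section 3 states the results and proves the main theorem. Section 4 gives the $3\times3$ games that establish the optimal constant. Section 5 discusses limitations and open problems.

## 2 Preliminary

### 2.1 Zero-sum game and the Hedge-myopic system

Player X maximizes and Player Y minimizes $x^TAy$, where $A=(a_{ij})$ is an $n\times n$ matrix. Let $v^*$ be the value and $\delta=\max a_{ij}-\min a_{ij}$. The exploitability of $x$ is $g(x)=v^*-\min_j x^TAe_j$. In the *Hedge-myopic system*,

$$x_{i,t}\propto\exp\Big(\eta\sum_{\tau<t}e_i^TAy_\tau\Big),\qquad y_t=e_{j_t},$$

where $j_t$ is the smallest index minimizing $x_t^TAe_j$, as in [8]. In particular, $x_1$ is uniform.

We use Hoeffding's lemma [4, Lemma A.1]: if a random variable $Z$ takes values in an interval of length $\ell$, then $\ln\mathbb E e^{Z}\le\mathbb EZ+\ell^2/8$.

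### 2.2 Counter programs

A counter program has finitely many counters with values in $\{0,1,\dots\}$. Its instructions increment a counter, decrement a positive counter, or branch on whether a counter is zero. A set $H\subseteq\{1,2,\dots\}$ is *computably enumerable* (c.e.) if some algorithm lists its elements. From such an algorithm one can compute a counter program that halts on input $k$ exactly when $k\in H$. Some c.e. sets are undecidable. See [10] for these facts.

## 3 The Stable Learning Rates of the Hedge-myopic System

We keep both assumptions of [7].

**Assumption 1:** The NE $(x^*,y^*)$ is unique, and both strategies have full support.

**Assumption 2:** Replacing any one row of $A^T$ by a row of ones gives a non-singular matrix.

Write $V_t=D_{KL}(x^*\|x_t)$. Theorem 1 of [7] states that, for sufficiently small $\eta$, we have $V_t\le C\eta$ after $8\ln n/(\delta\eta)^2$ stages. Here $C\ge\delta$ depends only on the game.

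We call $\eta$ **stable** if $\sup_tV_t<\infty$. At an unstable rate, a bound of the above form fails for every constant and every waiting time. Define

$$\eta_c(A)=\inf\{\eta>0:\eta\text{ is unstable}\},\qquad \gamma=\min\{g(x):\min_i x_i=0\}.$$

Assumption 1 implies $\gamma>0$.

**Theorem 1.** *Under Assumption 1, $\eta_c(A)\ge8\gamma/\delta^2$. The constant 8 cannot be increased, even for rational $3\times3$ games satisfying Assumptions 1 and 2. Both statements hold for every tie-breaking rule.*

The next theorem is our main result. It and the remaining statements use the smallest-index rule.

**Theorem 2.** *Every nonempty open interval $J\subseteq(0,1)$ contains a computable sequence $\eta_0>\eta_1>\cdots$ with the following property. From an algorithm listing a set $H\subseteq\{1,2,\dots\}$, one can compute a rational game satisfying Assumptions 1 and 2, with $\delta\le1$ and $x^*$ uniform, such that for every real $\eta\in(0,1]$:*

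1. *If $\eta\in(\eta_k,\eta_{k-1}]$ for some $k\ge1$ with $k\notin H$, then $\liminf_t V_t/t>0$.*
2. *Otherwise $x_t$ is eventually periodic, and $V_t\le\delta^2\eta^2\le C\eta$ for all large $t$.*

**Corollary 1.** *Among rational games satisfying Assumptions 1 and 2:*

1. *There is a single game for which stability of a given rational $\eta\in(0,1]$ is undecidable.*
2. *For the stable rational rates $\eta\in(0,1]$ of that game, the stage from which $V_t\le C\eta$ always holds is finite, but is bounded by no computable function of $\eta$.*
3. *For every $R>1$, no algorithm distinguishes games with $\eta_c\ge1$ from games with $\eta_c\le1/R$.*

The last theorem limits how irregular the stable set can be. In particular, Theorem 2 cannot hold for any $H$ that is not c.e.

**Theorem 3.** *For a rational game satisfying Assumption 1, every positive boundary point of the set of stable rates is the logarithm of an algebraic number. Moreover, the set of stable rational rates is c.e.*

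**Remark.** A finite $\eta_c(A)$ is thus always a computable number, although it cannot be computed from $A$. Also, a smaller rate need not be safer. Taking $J=(1/4,1/2)$ and $H=\emptyset$ gives a game in which some $\eta$ is stable while $\eta/2$ is not.

### 3.1 Games with a prescribed equilibrium

**Lemma 1.** *Let $x^*,y^*$ be positive probability vectors. Suppose that $v_1,\dots,v_n,\mathbf 1$ span $\mathbb R^n$ and $\sum_jy_j^*v_j=0$. Then the game with columns $v_j-(x^*\cdot v_j)\mathbf 1$ satisfies Assumptions 1 and 2, with NE $(x^*,y^*)$ and value 0. In this game $x_t\propto\exp(\eta z_t)$, where $z_t=\sum_{\tau<t}v_{j_\tau}$, and Player Y minimizes $v_j\cdot(x_t-x^*)$.*

*Proof.* We have $A^Tx^*=0$ and $Ay^*=0$, so $(x^*,y^*)$ is an NE with value 0. The columns of $A$ together with $\mathbf 1$ span $\mathbb R^n$, so $A$ has rank $n-1$.

An optimal $x$ satisfies $A^Tx\ge0$ and $y^*\cdot A^Tx=0$. Hence $A^Tx=0$ and $x=x^*$. The same argument applies to Player Y.

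If a vector is orthogonal to all but one column of $A$, then $Ay^*=0$ makes it orthogonal to the remaining column. It is therefore a multiple of $x^*$, and it vanishes if its entries sum to zero. This gives Assumption 2. Finally, adding a multiple of $\mathbf 1$ to a payoff vector does not change the Hedge update. ∎

The rank condition explains the main difficulty. Along a stable run, the vector of action counts of Player Y must be $ty^*+O(1)$. Thus no action can be reserved for initialization, and the branches of the computation must be taken with frequencies fixed in advance. Section 3.3 balances the branches, and Section 3.4 handles initialization.

### 3.2 A program that reads the learning rate

We construct the game for rates $\eta\in(0,10^{-3}]$, with $J$ rescaled accordingly. Multiplying the final payoffs by $10^{-3}$ then gives Theorem 2.

Shrink $J$ so that $\inf J>0$, and fix a positive rational $\varepsilon\le(\inf J)/100$. Choose $\eta_\infty<\eta_0$ in $J$ such that

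$$\alpha=e^{-2\varepsilon\eta_\infty},\qquad\beta=e^{-2\varepsilon\eta_0}$$

are rational. Put $\mu=e^{-2\varepsilon\eta}$ and

$$\psi_k(\eta)=\alpha-\mu-(\alpha-\beta)\mu^k,\qquad k\ge0.$$

The value $\psi_k(\eta)$ is strictly increasing in both $\eta$ and $k$. Also $\psi_0(\eta_0)=0$, $\psi_k(\eta_\infty)<0$, and $\psi_k(\eta)\to\alpha-\mu$ as $k\to\infty$. Hence $\psi_k$ has a unique root $\eta_k$, and these roots form a computable sequence decreasing strictly to $\eta_\infty$.

We allow a counter program to branch on one more condition, the *flag* $\Phi>0$, where

$$\Phi=\alpha(1-\mu^{c_1})-(\mu^{c_1}-\mu^{c_2})-(\alpha-\beta)(\mu^{c_3}-\mu^{c_4})$$

and $c_1,\dots,c_4$ are its first four counters. Suppose $(c_1,c_2)=(1,2)$.

- If $(c_3,c_4)=(0,0)$, then $\Phi=(1-\mu)(\alpha-\mu)$, so the flag means $\eta>\eta_\infty$.
- If $(c_3,c_4)=(k,k+1)$, then $\Phi=(1-\mu)\psi_k(\eta)$, so the flag means $\eta>\eta_k$.

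To *rest* means to leave all counters unchanged forever.

> **Algorithm 1: The program for $H$** (all counters start at 0)
>
> 1. Set $c_1=1$ and $c_2=2$. If the flag is false, rest.
> 2. Set $c_4=1$. While the flag is false, increment $c_3$ and $c_4$.
> 3. If $c_3=0$, rest.
> 4. On input $c_3$, run a counter program that halts exactly on $H$. After each of its instructions, increment a separate counter, the *timer*.
> 5. Decrement all counters to zero, and rest.

If $\eta\le\eta_\infty$ or $\eta>\eta_0$, the program rests and no counter ever exceeds 2. If $\eta\in(\eta_k,\eta_{k-1}]$, it enters line 4 with input $k$. It then rests if $k\in H$, and otherwise its timer grows linearly.

We store the current instruction in counters as well. Each instruction except the first gets an extra counter, equal to 1 when that instruction is current and 0 otherwise. One step then has the form

$$c\leftarrow c+F,\qquad F\in\{-1,0,1\}^K,\tag{1}$$

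where $K$ is the total number of counters, and $F$ depends only on the flag and on which counters are zero. At rest, all counters are at most 2.

### 3.3 A balanced network

A *network* has integer registers $o_1,\dots,o_B$, initially zero. Define

$$U_0=\frac{1-e^{-2\eta}}{2\eta},\qquad U_r=\frac{e^{\eta\varepsilon o_r}-1}{\eta\varepsilon}\quad(1\le r\le B).$$

Each register has a *test* $T_r$, a linear combination of $U_0,\dots,U_B$ with rational coefficients independent of $\eta$. A *sweep* visits $r=1,\dots,B$ in order and sets

$$o_r\leftarrow o_r+\operatorname{sgn}T_r,\qquad\text{where }\operatorname{sgn}0=-1.$$

**Lemma 2.** *One can compute a network that, for every $\eta\in(0,10^{-3}]$, performs each step (1) of Algorithm 1 in two sweeps. Between steps, one register holds $-2c_i$ for each counter $i$, and all other registers are zero. At all times, for every $r$,*

$$o_r\le1,\qquad\text{and}\qquad o_r\ge-5\ \text{ if }\eta\le\eta_\infty.\tag{2}$$

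*Proof.* We have $|U_0-1|\le0.01$, and $|U_r-o_r|\le0.01$ when $|o_r|\le2$. Moreover, $U_r$ increases with $o_r$ and is exactly zero when $o_r=0$. Since $U_r\ge\max\{o_r,-1/(\eta\varepsilon)\}$, condition (2) implies

$$|U_r|\le M:=1/(\eta_\infty\varepsilon).$$

Registers that do not store counters are called *gates*. A gate $r$ has the test $T_r=L_r-\Lambda U_r$. Here $\Lambda\ge6M$ is rational, and the absolute values of the coefficients of $L_r$ sum to at most 5. Under (2), a visit therefore changes a gate from 0 to $\operatorname{sgn}L_r$, and from $\pm1$ back to 0. We read $+1$ as true and $-1$ as false.

Let $r(i)$ be the register of counter $i$. Order the registers in four groups.

*Readers.* For each counter $i$, take a gate with $L=U_0+U_{r(i)}$. When $o_{r(i)}=-2c_i$, this is positive exactly if $c_i=0$. One more gate reads the flag through

$$L=-\alpha U_{r(1)}-(U_{r(1)}-U_{r(2)})-(\alpha-\beta)(U_{r(3)}-U_{r(4)})=\frac{\Phi}{\eta\varepsilon}.$$

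*Logic gates.* A gate with $L=U_0-U_{r'}-U_{r''}$ computes the NAND of two earlier gates. NAND circuits compute all Boolean functions. We use one to compute, from the readers, bits $d_i,d_i'\in\{\pm1\}$ with $d_i+d_i'=-2F_i$. Let $b(i)$ and $b'(i)$ be the gates holding these bits.

*Counter registers.* Register $r(i)$ has the test $U_{b(i)}+U_{h(i)}$, where $h(i)$ belongs to the next group.

*Delay gates.* Gate $h(i)$ has $L=U_{b'(i)}$.

Suppose that all gates are zero and $o_{r(i)}=-2c_i$ for every $i$. In the first sweep, the readers and logic gates take their intended values. Register $r(i)$ moves by $d_i$, because $h(i)$ is still zero. Then $h(i)$ takes the value $d_i'$.

In the second sweep, the readers and logic gates return to zero. Register $r(i)$ therefore moves by $d_i'$, and then $h(i)$ returns to zero. The net change of $o_{r(i)}$ is $-2F_i$, as required.

Throughout, gates lie in $\{-1,0,1\}$, and the intermediate value of a counter register is within 1 of $-2c_i$. Counters are nonnegative, and are at most 2 when $\eta\le\eta_\infty$. Hence (2) is preserved at every update. ∎

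### 3.4 A game that runs the network

**The clock.** Consider the directed graph with edges

$$p_r\to p_r^{\pm}\to p_{r+1}\quad(1\le r\le B),\qquad p_{B+1}\to q_1\to q_2\to q_3\to q_4\to p_1.$$

Call the last five edges $E_1,\dots,E_5$ in this order. The vertices other than $q_1,\dots,q_4$ are *ordinary*. Player Y has one action for each edge, so $n=4B+5$.

Player X has one row $e_p$ for each of the $3B+1$ ordinary vertices, and four further rows $e_0,\dots,e_3$. These are the *clock rows*. Player X also has one row $f_r$ for each register. We identify rows with unit vectors.

Give each ordinary vertex the position $u(p)=2e_p-2e_0$. The remaining positions are supported on $e_0,\dots,e_3$:

$$\begin{aligned}u(q_1)&=(-1,-2,4,-1),&u(q_2)&=(-2,2,2,-2),\\ u(q_3)&=(-1,-1,-1,3),&u(q_4)&=(-1,4,-2,-1).\end{aligned}$$

For an edge $E:p\to p'$, put $\Delta_E=u(p')-u(p)$. On the rows $e_0,\dots,e_3$, the vectors $\Delta_{E_1},\dots,\Delta_{E_5}$ are

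$$(1,-2,4,-1),\ (-1,4,-2,-1),\ (1,-3,-3,5),\ (0,5,-1,-4),\ (-1,-4,2,1).$$

All other $\Delta_E$ vanish on these rows. Every $\Delta_E$ has entry sum zero and $\ell_1$ norm at most 12. The identity

$$\Delta_{E_2}=u(q_4)\tag{3}$$

lets a regular edge of the cycle start the clock. We also need the following margin.

**(M)** *At every vertex $p$, the value $\Delta_E\cdot u(p)$ of each edge leaving $p$ is at least 2 below that of every edge not leaving $p$.*

At an ordinary vertex, outgoing edges have value at most $-4$. Every other edge has a nonnegative $e_p$-entry and an $e_0$-entry at most 1, so its value is at least $-2$. At $q_1,\dots,q_4$ the values are as follows, with the outgoing edge in bold.

| | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ | other edges |
|---|---|---|---|---|---|---|
| $q_1$ | 20 | **−14** | −12 | −10 | 16 | 0 |
| $q_2$ | 4 | 8 | **−24** | 16 | −4 | 0 |
| $q_3$ | −6 | −4 | 20 | **−16** | 6 | 0 |
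| $q_4$ | −16 | 22 | −12 | 26 | **−20** | 0 |

This proves (M).

**The payoffs.** Write $e_*=e_{p_{B+1}}$. Obtain a vector $\tau_r$ from the test $T_r$ by replacing $U_0$ with $(e_*-e_0)/2$ and each other $U_{r'}$ with $(f_{r'}-e_*)/\varepsilon$. Its entries sum to zero. For $s=\pm1$ and a rational $\kappa>0$, set

$$\begin{aligned}v_E&=\Delta_E-s\kappa\tau_r&&\text{for }E:p_r\to p_r^s,\\ v_E&=\Delta_E+s\kappa\tau_r+s\varepsilon f_r&&\text{for }E:p_r^s\to p_{r+1},\\ v_E&=\Delta_E&&\text{for }E=E_1,\dots,E_5.\end{aligned}$$

With weight 2 on $E_1,\dots,E_5$ and weight 1 on the other edges, these vectors sum to zero.

We check the spanning condition first at $\kappa=0$. The two paths from $p_r$ to $p_{r+1}$ differ by $2\varepsilon f_r$, so the span of the $v_E$ contains every $f_r$, and hence every $\Delta_E$. By (3) and connectivity, it contains every position. Since $u(q_1),u(q_3),u(q_4)$ are independent, it contains all zero-sum vectors on the clock rows. Adding $\mathbf 1$ gives $\mathbb R^n$.

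Full rank persists for small $\kappa$. By search, choose a positive rational $\kappa$ for which it holds and $\kappa\|\tau_r\|_1\le\varepsilon$ for every $r$. Apply Lemma 1 with $x^*$ uniform. List $E_2$ as the first column, and list $p_r\to p_r^-$ before $p_r\to p_r^+$.

**Lemma 3.** *Let $\eta\in(0,10^{-3}]$. From stage 2 on, Player Y walks along the graph, starting at $q_4$, and each lap performs one sweep of the network. When the walk is at $p$,*

$$z_t=u(p)+\varepsilon\sum_ro_rf_r,\tag{4}$$

*with the additional term $-s\kappa\tau_r$ if $p=p_r^s$.*

*Proof.* At stage 1 we have $x_1=x^*$, so all columns tie and $E_2$ is played. By (3), $z_2=u(q_4)$.

Suppose the claim holds up to stage $t$, so that (2) holds as well. Put $w=\exp(\eta z_t)$ and $\varphi=(w-\mathbf 1)/\eta$, and let $\bar\varphi$ be the mean entry of $\varphi$. By Lemma 1, Player Y minimizes

$$\sigma_E=v_E\cdot(\varphi-\bar\varphi\mathbf 1).$$

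On each clock row, $|z_{i,t}-u(p)_i|\le\varepsilon\le10^{-5}$ and $|u(p)_i|\le4$. Taylor's formula then gives $|\varphi_i-u(p)_i|\le0.01$.

On each register row, $z_{i,t}\le2\varepsilon$. If $\eta>\eta_\infty$, then $\varphi_i\ge-1/\eta_\infty$. If $\eta\le\eta_\infty$, then (2) gives $\varphi_i\ge z_{i,t}\ge-6\varepsilon$. Thus $\|\varphi\|_\infty\le1/\eta_\infty$ in both cases. Since $\|v_E-\Delta_E\|_1\le2\varepsilon$,

$$|\sigma_E-\Delta_E\cdot u(p)|\le12\cdot0.01+4\varepsilon/\eta_\infty\le0.16.$$

By (M), Player Y chooses an edge leaving $p$.

There is a choice only when $p=p_r$ with $r\le B$. At such a vertex, (4) shows that the rows $p_r^+$, $p_r^-$ and $p_{B+1}$ have weight exactly 1, and $e_0$ has weight $e^{-2\eta}$. Hence $\tau_r\cdot w=\eta T_r$, and

$$\sigma_{p_r\to p_r^+}-\sigma_{p_r\to p_r^-}=-2\kappa T_r.$$

Player Y therefore chooses $s=\operatorname{sgn}T_r$. The next edge cancels $-s\kappa\tau_r$ and adds $s$ to $o_r$. This preserves (4) and performs the required update. ∎

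### 3.5 Proofs of the main statements

*Proof of Theorem 2.* By Lemmas 2 and 3, the game performs one step of Algorithm 1 every $2(2B+5)$ stages. Column $E_4$ shows that $\delta\ge9$. The entries of each $v_E$ are at most 5 in absolute value, so $\delta\le20$.

If the program rests, $z_t$ is eventually periodic. Its entries then lie in an interval of length 6 at each stage. Applying Hoeffding's lemma with the uniform distribution gives

$$V_t=\ln\Big(\frac1n\sum_ie^{\eta z_{i,t}}\Big)-\frac\eta n\sum_iz_{i,t}\le\frac{36\eta^2}{8}\le\delta^2\eta^2.$$

During a step that starts with timer value $m$, the timer row has $z_{i,t}\le-2\varepsilon m+2\varepsilon$, while row $e_*$ has entry at least $-\varepsilon$. The timer row thus has probability at most $e^{-\eta\varepsilon(2m-3)}$, and

$$V_t\ge\frac{\eta\varepsilon(2m-3)}n-\ln n.\tag{5}$$

If the program does not rest, $m$ grows linearly in $t$, so $\liminf_tV_t/t>0$. Section 3.2 identifies the rates at which each case occurs. Rescaling the payoffs by $10^{-3}$ preserves $\delta\eta$ and gives $\delta\le1$. ∎

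*Proof of Corollary 1.* Fix an undecidable c.e. set $H$. From $k$ one can compute a rational rate in $(\eta_k,\eta_{k-1})$, and it is stable exactly when $k\in H$. This proves part 1.

For part 2, suppose that a computable function $N(\eta)$ bounds the stage in question. The rates just chosen are bounded away from zero. By (5), there is a constant $m_0$ such that a timer value above $m_0$ forces $V_t>C\eta$. The timer is at most $t$, so for $k\in H$ it never exceeds $\max\{N(\eta),m_0\}$. This computable bound on the halting time would decide $H$.

For part 3, take $J=(0,1/R)$. Given a Turing machine, let $H$ contain all positive integers if the machine halts, and be empty otherwise. An algorithm listing $H$ can be computed from the machine. The resulting game has $\eta_c\ge1$ in the first case and $\eta_c\le1/R$ in the second. ∎

*Proof of Theorem 3.* After scaling, assume that $A$ is integral. Put $\lambda=e^\eta$ and $Z_t=\sum_{\tau<t}Ay_\tau$. Since $x^*$ is interior, stability is equivalent to boundedness of the differences $Z_{i,t}-Z_{1,t}$.

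Call a Laurent polynomial *admissible* if it is nonzero and has the form

$$\sum_{i\in I}(a_{ij}-a_{ij'})\lambda^{m_i},\qquad I\subseteq\{1,\dots,n\},\ m_i\in\mathbb Z.$$

Let $\mathcal R$ be the set of roots of admissible polynomials in $(1,\infty)$. We claim that $\mathcal R$ is closed in $(1,\infty)$.

Let $\lambda_k\to\lambda>1$, where $\lambda_k$ is a root of an admissible $P_k$. Delete each group of equal exponents whose coefficients cancel, and shift the largest remaining exponent to zero. Along a subsequence, $I,j,j'$ are fixed, and each exponent is either constant or tends to $-\infty$. The terms with constant exponents form a polynomial with nonzero constant term. It is admissible and vanishes at $\lambda$, which proves the claim.

Every comparison of two columns is the sign of an admissible or identically zero polynomial. By induction on $t$, the entire action sequence is therefore constant on each component of $(1,\infty)\setminus\mathcal R$. So is stability. This proves the first statement.

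For rational $\eta>0$, the number $\lambda$ is transcendental. Each comparison can then be decided, so the play can be simulated exactly. The integer vector $(Z_{i,t}-Z_{1,t})_i$ determines its successor, so it stays bounded exactly when some value repeats. Searching for repetitions lists the stable rational rates. ∎

*Proof of the inequality in Theorem 1.* This is the boundedness argument of [8, Theorem 3.1], with its threshold made explicit. For any best response, Hoeffding's lemma gives

$$V_{t+1}-V_t\le-\eta g(x_t)+\eta^2\delta^2/8.$$

If $\eta<8\gamma/\delta^2$, the set $\{x:g(x)\le\eta\delta^2/8\}$ is compact and avoids the boundary. The divergence is at most some $V_{\max}$ on this set, and $V_{t+1}<V_t$ whenever $x_t$ lies outside it. Hence $V_t\le\max\{V_1,V_{\max}+\eta^2\delta^2/8\}$ for all $t$. ∎

## 4 An Example Attaining the Threshold

We complete the proof of Theorem 1. Hedge oscillates against a best responder in Matching Pennies, a fact used in [11] to bound regret from below. We add a third action whose decline is hidden by this oscillation.

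For rational $d\in(0,1/6]$, put $\rho=d/(1+3d)$. Apply Lemma 1 with

$$v_1=(1,-1,-3d),\qquad v_2=(-1,1,-3d),\qquad v_3=(0,0,1),$$

$$x^*=\Big(\frac{1-\rho+d}2,\frac{1-\rho-d}2,\rho\Big),\qquad y^*\propto(1,1,6d).$$

The largest payoff is $1+d+3d\rho$ and the smallest is $-1-d+3d\rho$, so $\delta=2+2d$. For a strategy $x=(x_1,x_2,x_3)$, write $h=x_1-x_2-d$. The three columns pay

$$s_1=h-3d(x_3-\rho),\qquad s_2=-h-3d(x_3-\rho),\qquad s_3=x_3-\rho.$$

If $x_3=0$, then $g(x)\ge\rho$. If $x_1x_2=0$, then

$$g(x)\ge1-x_3-d+3d(x_3-\rho)\ge2d-3d\rho\ge\rho.$$

Thus $\gamma\ge\rho$.

Now let $\tanh\eta\ge2d$. We show by induction that Player Y alternates between columns 1 and 2, each being the unique best response. Along this play $0<x_3\le1/3$. At odd stages, $h=-d$. At even stages,

$$h=(1-x_3)\tanh\eta-d\ge d-2dx_3>0.$$

The sign of $h$ thus selects the claimed column among the first two. In both cases,

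$$\min\{s_1,s_2\}-s_3=-|h|+d-(1+3d)x_3\le-(1+d)x_3<0.$$

Column 3 is therefore never played, $x_3$ decays exponentially, and $\eta$ is unstable. It follows that

$$8\le\frac{\eta_c\,\delta^2}{\gamma}\le\frac{\operatorname{artanh}(2d)}{d}(2+2d)^2(1+3d).$$

The right side tends to 8 as $d\to0$. ∎

For instance, $d=1/100$ gives $0.0190\le\eta_c\le0.0201$.

## 5 Conclusion and Future Work

Under the assumptions of [7], the best stability threshold proportional to $\gamma/\delta^2$ is $8\gamma/\delta^2$. With smallest-index tie-breaking, the true threshold of a given game cannot be approximated within any constant factor, and the stable rates need not form an interval.

These results have limitations. They concern constant rates and the uniform start, so they do not describe a run in which the rate is halved along the way. Instability is measured in KL divergence, as in [7], and does not imply large exploitability. The games of Theorem 2 are large and rely on exact equalities between payoffs, including a tie at the first stage. It remains open how few actions suffice for undecidability, and whether stability is decidable for generic payoffs.
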